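# Smoothed Sample Complexity of Single-Linkage Clustering with Bandit Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery, at fixed confidence, of the $K$ single-linkage clusters of $M$ bandit arms with means in $\mathbb R^d$. The known guarantees are instance-dependent, and the cost is unbounded over instances. We determine the cost on smoothed instances, in which an adversary places the means and each mean then receives an independent Gaussian perturbation of standard deviation $\sigma$. Our results hold for every fixed $d$ and all $2\le K\le M/2$. We prove that the smallest inter-cluster distance exceeds the largest intra-cluster neighbor distance by at least $\sigma K^{-1-1/d}/\mathrm{polylog}(M)$ with high probability, wherever the means were placed. We then give a polynomial-time algorithm that errs with probability at most $\delta$ on every instance and does not know $\sigma$. Up to logarithmic factors, it uses $(M+K^{2+2/d})\sigma^{-2}\log(1/\delta)$ samples on smoothed instances when $d\ge2$, and $(MK^2+K^4)\sigma^{-2}\log(1/\delta)$ when $d=1$. Matching lower bounds show that these rates are optimal. The corresponding rate for round-robin sampling is $MK^{2+2/d}\sigma^{-2}\log(1/\delta)$.

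**Index Terms.** Multi-armed bandit, single linkage, smoothed analysis, minimum spanning tree, sample complexity.

## I. Introduction

Single linkage (SLINK) clusters a set of points by merging the two nearest groups until $K$ groups are left. When the points are the unknown means of $M$ data sequences (arms), a learner who chooses which arm to observe can spend its samples where the clustering is in doubt. Chandran, Reddy and Bhashyam [1] study this bandit online clustering (BOC) problem at error probability $\delta$. For Gaussian arms with means $\mu$, they show that $T^*(\mu)\log(1/\delta)$ samples are necessary as $\delta\to0$, and that twice as many suffice. Here $T^*(\mu)$ is the value of a max–min problem.

The only assumption on the means in [1] is $d_{\rm INTRA}<d_{\rm INTER}$: the longest link needed inside a cluster is shorter than every link between clusters. Almost every instance satisfies it, but it provides no margin, and $T^*(\mu)$ diverges as the margin closes. One might expect the margin to be polynomially small in $M$, since it is a difference between two of the $\binom M2$ pairwise distances.

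We therefore ask: *if the means cannot be tuned more finely than a scale $\sigma$, how large is the margin, and how many samples does clustering take?* We let an adversary choose arbitrary centers and add Gaussian noise to them. Equivalently, the means have independent Gaussian priors with arbitrary locations. We find that the margin is governed by the number of clusters, and that the number of arms enters only through logarithms.

### A. Related Work

BOC with identical means inside each cluster is treated in [2], [3], and a kernel version in [4]. The MaxGap bandit [5] is the case $d=1$, $K=2$ of the present problem. The algorithm of [6] removes the factor of two in [1], and [7] analyzes SLINK when all sequences are observed together. These guarantees are expressed through gaps or characteristic times of the instance. We know of no bound for general SLINK instances in terms of $M$, $K$ and a smoothing scale alone.

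Smoothed analysis was introduced in [8], and has been applied to $k$-means [9] and contextual bandits [10]. Its usual tools for separating near-ties are union bounds and isolation lemmas [11], [12], which here lose a power of $M$. The longest edges of the Euclidean minimum spanning tree (MST) are understood much more precisely for identically distributed points with particular densities [13]–[15]. Those results do not cover adversarial centers, which can form chains, lattices and dense clumps.

We borrow several ideas. Conditioning on all points but one is the device behind isolation lemmas. Bounding the edges between components by the loss of components, which is one step of Lemma 1, underlies the sampling lemma of [16]. Local modification of a configuration is standard in percolation [17]. Lemma 8 is a Gaussian form of the Kneser–Stachó monotonicity for parallel sets [18]. Contracting and deleting decided edges is used in matroid bandits [19].

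### B. Our Contributions

- We prove that $d_{\rm INTER}-d_{\rm INTRA}\ge\sigma K^{-1-1/d}/\mathrm{polylog}(M)$ with high probability, for arbitrary centers (Theorem 2).
- We propose Thinning and Contraction Bandit Online Clustering (TCBOC). It is correct on all instances and attains the optimal smoothed sample complexity up to logarithmic factors (Theorems 3 and 4).
- We prove matching lower bounds for the margin, for adaptive sampling and for round-robin sampling (Theorem 1).

The table gives the worst case over centers, up to logarithmic factors. Sample counts are coefficients of $\sigma^{-2}\log(1/\delta)$.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $d_{\rm INTER}-d_{\rm INTRA}$ | $\sigma K^{-2}$ | $\sigma K^{-1-1/d}$ |
| Adaptive sampling | $MK^2+K^4$ | $M+K^{2+2/d}$ |
| Round-robin sampling | $MK^4$ | $MK^{2+2/d}$ |

### C. Paper Organization and Notation

Section II gives the model and Section III the lower bound. Section IV bounds the margin. Section V presents TCBOC, Section VI its running time, and Section VII concludes. Proofs are in the appendices.

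We write $[M]=\{1,\dots,M\}$, $B(x,r)$ for a closed Euclidean ball, and $v_d$ for the volume of the unit ball. The letter $C$ denotes positive constants that depend only on $d$. Given a failure probability $\alpha\in(0,1)$, set
$$L=\lceil c_d\,\alpha^{-1}\log M\rceil,$$
where $c_d$ is a sufficiently large constant. We write $x\lesssim y$ for $x\le L^Cy$. For fixed $\alpha$, or for $\alpha=1/\log M$, this hides a power of $\log M$.

## II. System Model and Preliminaries

### A. Clustering problem setup

Arm $a\in[M]$ produces independent $\mathcal N(\mu_a,I_d)$ samples, and $\mu=(\mu_1,\dots,\mu_M)$ is the instance. The number of clusters $K$ is known, with $2\le K\le M/2$. The guarantees for TCBOC also hold for 1-sub-Gaussian arms.

### B. Cluster distances

Let $G_r$ be the graph on $[M]$ that joins $a$ and $b$ when $\|\mu_a-\mu_b\|\le r$. Let $N(r)$ be its number of components, and put
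$$\ell_k=\min\{r\ge0:N(r)\le k\}.$$
Thus $\ell_1\ge\dots\ge\ell_{M-1}$ are the MST edge lengths, and $\ell_k=0$ for $k\ge M$. In the notation of [1], $d_{\rm INTER}=\ell_{K-1}$ and $d_{\rm INTRA}=\ell_K$. The *margin* is
$$\Delta=\ell_{K-1}-\ell_K .$$
If $\Delta>0$, the SLINK clustering $\mathcal C(\mu)$ is the partition into components of $G_r$ for any $r\in[\ell_K,\ell_{K-1})$. These definitions apply to any edge weights. Changing all weights by at most $\epsilon$ changes each $\ell_k$ by at most $\epsilon$.

### C. Smoothed instances

Fix $\sigma\in(0,1]$ and arbitrary centers $\nu_1,\dots,\nu_M\in\mathbb R^d$. A *smoothed instance* has independent means $\mu_a\sim\mathcal N(\nu_a,\sigma^2I_d)$. The learner knows neither the centers nor $\sigma$, and must find $\mathcal C(\mu)$.

### D. Clustering algorithm and performance metric

An algorithm samples one arm at a time, stops after $\tau_\delta$ samples, and outputs a partition. It is *$\delta$-PC* if, on every instance with $\Delta>0$, it stops almost surely and outputs $\mathcal C(\mu)$ with probability at least $1-\delta$. We take $\delta\in(0,1/2)$. The symbol $\mathbb E_\mu$ denotes expectation over the samples for a fixed instance, while $\mathbb P$ and $\mathbb E$ refer to the smoothing.

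## III. Lower Bound

Let $\mathrm{Alt}(\mu)$ be the set of instances with positive margin and clustering different from $\mathcal C(\mu)$. For a probability vector $w$, let
$$\psi(w,\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\frac12\sum_a w_a\|\mu_a-\lambda_a\|^2,\qquad T^*(\mu)=\Big[\sup_w\psi(w,\mu)\Big]^{-1}.$$
By [1, Theorem 1], every $\delta$-PC algorithm satisfies
$$\mathbb E_\mu[\tau_\delta]\ge(1-2\delta)\log\frac{1-\delta}{\delta}\;T^*(\mu).\tag{1}$$
Let $T_{\rm RR}(\mu)$ be $1/\psi(w,\mu)$ for uniform $w$. It plays the same role for algorithms that sample all arms equally often. Define
$$\Gamma=\begin{cases}MK^2+K^4,&d=1,\\ M+K^{2+2/d},&d\ge2.\end{cases}$$

**Theorem 1.** *For each of the following statements there is a set of between $M$ and $2M$ centers for which it holds with probability at least $1-\alpha$.*

1. *$T^*(\mu)\gtrsim\Gamma/\sigma^2$.*
2. *$\Delta\lesssim\sigma K^{-1-1/d}$ and $T_{\rm RR}(\mu)\gtrsim MK^{2+2/d}/\sigma^2$.*

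*Proof.* See Appendix A.

## IV. Separation of Smoothed Instances

**Theorem 2.** *For arbitrary centers, with probability at least $1-\alpha$,*
$$d_{\rm INTER}-d_{\rm INTRA}\gtrsim\sigma K^{-1-1/d}.$$

*Proof.* See Appendix D.

The danger is that many MST edges have lengths just below $\ell_K$, so that $N(r)$ collapses abruptly. We first rule out such a collapse in an abstract model, in which independent blocks of edges are switched on.

**Lemma 1.** *Let $Z_1,\dots,Z_q$ be independent random vectors, and let each value $y$ of $Z_i$ determine a graph $H_i(y)$ on $[M]$. For a fixed graph $H_0$, let $F(Z)$ be the number of components of $H_0\cup\bigcup_iH_i(Z_i)$. For each $i$, let $\pi_i$ be a finite measure on pairs $(y,y')$ such that*

- *(i) the endpoints of every edge of $H_i(y)$ are connected in $H_i(y')$, and*
- *(ii) the sum of the two marginals of $\pi_i$ is at most the law of $Z_i$.*

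*Then*
$$\sum_i\int\mathbb E\big[F(Z_{-i},y)-F(Z_{-i},y')\big]\,d\pi_i(y,y')\le3(\log M)^2\,\mathbb EF(Z).$$

*Proof.* See Appendix B.

Euclidean edges cannot be switched one at a time. For example, an arm lying between two others cannot lengthen both of its edges by a small move, to first order. We obtain valid switches by dilating small groups of arms. Put
$$n(r)=\mathbb EN(r),\qquad h(r)=\min\{r,\sigma\}\,L^{-2d-12}.$$

**Lemma 2.** *For arbitrary centers and every $r>0$, $\;n(r-h(r))\le2n(r)$.*

*Proof.* See Appendix C.

Lemma 2 lets us run an isolation argument over about $K$ edges, up to logarithms, in place of $\binom M2$.

**Remark 1.** A bounded perturbation density is not enough for Theorem 2. Take $d=1$, $K=2$, $\nu_a=10a$, and perturbations uniform on $[-1,1]$. Every gap between consecutive arms is at most 12. Alternate gaps are independent, and each exceeds $12-x$ with probability $x^2/8$ for $x\le2$. Hence $\Delta=O(M^{-1/2})$ with probability 0.99.

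## V. Thinning and Contraction Bandit Online Clustering (TCBOC) Algorithm and its performance

### A. Algorithm Description

For $k=1,2,\dots$, TCBOC runs Algorithm 1 on fresh samples with $\delta'=\delta/(8k^2)$. Run $k$ is aborted if it would use more than $2^k$ samples. The first answer returned is the output.

Within a run, the estimate $\hat\mu_a(\epsilon)$ at precision $\epsilon=2^{-i}$, $i\ge0$, is the average of the first
$$\big\lceil2d\,4^i\log\big(4dM(i+1)^2/\delta'\big)\big\rceil\tag{2}$$
samples of arm $a$. Samples are drawn only when an estimate is needed.

**Algorithm 1: one run of TCBOC**

1. **for** $s=1,\frac12,\frac14,\dots$ **do** *(thinning)*
2. &emsp;Tile $\mathbb R^d$ by unmarked cubes of side $s$. Set $\omega=2\sqrt d\,s$ and $\mathcal R=\emptyset$.
3. &emsp;**for** $a=1,\dots,M$ **do**
4. &emsp;&emsp;**for** $\epsilon=1,\frac12,\dots,\frac s4$ **do**
5. &emsp;&emsp;&emsp;If all cubes meeting $B(\hat\mu_a(\epsilon),\epsilon+\omega)$ are marked, *park* $a$ and go to the next arm. The *parent* of $a$ is the arm that first marked the cube containing $\hat\mu_a(\epsilon)$.
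6. &emsp;&emsp;Add $a$ to $\mathcal R$ and mark the cube containing $\hat\mu_a(s/4)$.
7. &emsp;If $\ell_{K-1}$ of the points $\hat\mu_a(s/4)$, $a\in\mathcal R$, exceeds $5\omega$, go to Line 8.
8. Set $\mathcal S=\emptyset$, and let $\mathcal U$ contain all pairs from $\mathcal R$.
9. **for** $\epsilon=\frac s4,\frac s8,\dots$ **do** *(contraction)*
10. &emsp;Give a pair from $\mathcal R$ weight $0$ if it is in $\mathcal S$, weight $\|\hat\mu_a(\epsilon)-\hat\mu_b(\epsilon)\|$ if it is in $\mathcal U$, and weight $\infty$ otherwise. Compute $\hat\ell_{K-1}$ and $\hat\ell_K$. Abort if $\mathcal U=\emptyset$ or $\hat\ell_{K-1}=\infty$.
11. &emsp;If $\hat\ell_{K-1}-\hat\ell_K>4\epsilon$, **return** the components at level $\hat\ell_K$, with each parked arm added to the component of its parent.
12. &emsp;Move the pairs of weight below $\hat\ell_K-4\epsilon$ from $\mathcal U$ to $\mathcal S$.
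13. &emsp;Delete from $\mathcal U$ the pairs of weight above $\hat\ell_{K-1}+4\epsilon$, and the pairs whose endpoints are connected by $\mathcal S$.

*1) Sampling Rule.* Thinning stops sampling an arm once its confidence ball lies in a region filled by the representatives $\mathcal R$. The position of the arm inside that region cannot affect the clustering, even if the ball is much larger than $d_{\rm INTER}$. Contraction then samples only the endpoints of the undecided pairs $\mathcal U$.

*2) Stopping Rule.* A run stops when the estimated margin exceeds its possible error (Line 11).

*3) Declaration Rule.* The output is the SLINK clustering of the representatives, extended through the parents.

### B. TCBOC Algorithm Performance

**Theorem 3.** *TCBOC is $\delta$-PC.*

*Proof.* See Appendix E.

**Theorem 4.** *For arbitrary centers, with probability at least $1-\alpha$ over $\mu$, TCBOC satisfies*
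$$\mathbb E_\mu[\tau_\delta]\lesssim\frac{\Gamma}{\sigma^2}\,\log\frac{\log(3/\sigma)}{\delta}\qquad\text{for all }\delta\in(0,1/2).$$

*Proof.* See Appendix F.

**Corollary 1.** *For arbitrary centers, each of the bounds $T^*(\mu)\lesssim\Gamma/\sigma^2$ and $T_{\rm RR}(\mu)\lesssim MK^{2+2/d}/\sigma^2$ holds with probability at least $1-\alpha$.*

*Proof.* For the first, let $\delta\to0$ in (1) and Theorem 4. For the second, every alternative moves some arm by at least $\Delta/4$, so $T_{\rm RR}\le32M/\Delta^2$. Now apply Theorem 2. ∎

**Remark 2.** For fixed $K$, Theorem 2 shows that $\sigma^{-2}\,\mathrm{polylog}(M)$ samples per arm make SLINK on the empirical means exactly correct with high probability. In the worst case over centers, adaptivity gains a factor of $\min\{M,K^{2+2/d}\}$ for $d\ge2$ and $\min\{M,K^2\}$ for $d=1$, up to logarithms.

## VI. Computational Complexity Analysis

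At most $M$ cubes are marked, so Line 5 is decided after inspecting $O(M)$ cubes. Lines 7 and 10–13 need one MST computation and $O(M^2)$ further operations. The numbers of runs, grid sizes and precisions are each $O(\log\tau_\delta)$. For fixed $d$, TCBOC therefore uses $O(\tau_\delta+M^2\log^3\tau_\delta)$ arithmetic and dictionary operations. It never evaluates $\psi$, for which the implementation in [1] takes time exponential in the cluster size.

## VII. Conclusion and future directions

A Gaussian perturbation turns the qualitative separation assumption of [1] into a margin that is nearly independent of the number of arms. This determines the smoothed sample complexity of BOC, up to logarithmic factors, in every fixed dimension. Our powers of $\log M$ grow with $d$ and have not been optimized. We do not know whether Theorem 2 holds with a power independent of $d$.

## Appendices

Except in Appendix E, lengths are measured in units of $\sigma$. Thus $\mu_a$ has density $\varphi_a(x)=(2\pi)^{-d/2}e^{-\|x-\nu_a\|^2/2}$, and it falls in a given ball of radius $r$ with probability at most $r^d$. Almost surely all pairwise distances are positive and distinct, so the MST is unique.

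Arm $a$ is *typical* if $\|\mu_a-\nu_a\|\le\sqrt L$, which fails with probability at most $2^{d/2}e^{-L/4}$. Let $\mathcal T$ be the event that all arms are typical, so that $\mathbb P(\mathcal T^c)\le e^{-L/8}$. It suffices to prove each theorem with failure probability $C/L$.

We write $\mathbb P_a$ for probability over $\mu_a$ with the other means fixed. For a set $S$ of arms, $D_S(x)$ is the distance from $x$ to the means of $S$.

## Appendix A: Proof of Theorem 1

Say that $\lambda$ *breaks* $\mathcal C(\mu)$ if some cluster has a split into two parts whose cross distances under $\lambda$ all exceed the distance under $\lambda$ between some two arms of different clusters. This condition is open, and instances with positive margin are dense. Hence such a $\lambda$ lies in the closure of $\mathrm{Alt}(\mu)$ and can be used to bound $\psi$.

**Step 1: moving one arm.** Let $a,a'$ be arms of different clusters at distance $D=\ell_{K-1}$. Put $t=\min\{1,2\Delta/D\}$ and move $a$ to $x=(1-t)\mu_a+t\mu_{a'}$. The distance between $a$ and $a'$ becomes $(1-t)D$.

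Some cluster has a split whose original cross distances are all at least $D-\Delta>(1-t)D$. If $(a,b)$ crosses this split, then $\|\mu_{a'}-\mu_b\|\ge D$, and
$$\begin{aligned}\|x-\mu_b\|^2&=(1-t)\|\mu_a-\mu_b\|^2+t\|\mu_{a'}-\mu_b\|^2-t(1-t)D^2\\&\ge(1-t)(D-\Delta)^2+t^2D^2>(1-t)^2D^2.\end{aligned}$$
So a move of length at most $2\Delta$ breaks the clustering. With at least $M$ arms,
$$T^*\ge\frac1{2\Delta^2},\qquad T_{\rm RR}\ge\frac M{2\Delta^2}.\tag{3}$$

**Step 2: a cloud.** Put $M$ centers at the origin, and let $\ell'_k$ be the MST lengths of this cloud. It contains $k+1$ points at mutual distance at least $\ell'_k$. On $\mathcal T$, comparing volumes gives $\ell'_k\le4\sqrt L\,k^{-1/d}$.

The differences $\ell'_{k-1}-\ell'_k$ over $\lfloor K/2\rfloor<k\le K$ therefore sum to at most $12\sqrt L\,K^{-1/d}$ on $\mathcal T$. By averaging and Markov's inequality, some fixed $k$ in this range satisfies $\ell'_{k-1}-\ell'_k\le24L^{3/2}K^{-1-1/d}$ with probability at least $1-2/L$.

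Add $K-k$ centers at distance at least $100\sqrt L$ from the origin and from each other. On $\mathcal T$ they form singleton clusters, and $\Delta=\ell'_{k-1}-\ell'_k$. With (3), this proves statement 2 and gives $T^*\gtrsim K^{2+2/d}$.

At least $M/2$ cloud arms are not singleton clusters. Move any one of them to a point of norm $4\sqrt L$. It is then at least $3\sqrt L$ from the rest of its cluster, which remains within $2\sqrt L$ of another cluster. This move has length at most $5\sqrt L$ and breaks the clustering. Every $w$ gives one of these arms weight at most $2/M$, so $T^*\ge M/(25L)$.

This proves statement 1 for $d\ge2$, and for $d=1$ when $M\le K^2L^2$.

**Step 3: a line.** Let $d=1$ and $M>K^2L^2$. Put $q=KL^2$, $\nu_a=a/q$ and $R=M/q\ge1$. Then $\sum_a\varphi_a$ is at most $2q$ everywhere and at least $q/10$ on $[0,R]$.

Consider the cells $[i/K,(i+1)/K)$. By Chernoff and union bounds, with probability $1-C/L$ the event $\mathcal T$ holds, every cell inside $[0,R]$ contains an arm, and no cell contains more than $6L^2$ arms. Gaps longer than $2/K$ then occur only near the two ends and have total length at most $3\sqrt L$. Hence $\ell_{K-1}\le s:=6\sqrt L/K$.

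Take any of the $M-K$ gaps inside clusters, with midpoint $x$. Move each arm in $(x-s,x+s)$ to the nearer end of that interval. This gap grows to $2s$ and no other gap grows, so the clustering is broken. Each arm is moved for at most $CL^{5/2}$ choices of the gap. Averaging over the gaps gives $\psi(w,\mu)\le CL^{5/2}s^2/(M-K)$ for every $w$. Thus $T^*\gtrsim MK^2\ge\Gamma/2$. ∎

## Appendix B: Proof of Lemma 1

By (ii), we can generate $Z_i$ by drawing a pair $(y_i,y_i')$ and choosing one coordinate with a fair coin. The law of the pair is $2\pi_i$ plus a measure on the diagonal. It is therefore enough to show, for fixed pairs, that
$$\frac12\sum_i\mathbb E\big[F(Z_{-i},y_i)-F(Z_{-i},y_i')\big]\le3(\log M)^2\,\mathbb EF(Z).\tag{4}$$

Start from $H_0\cup\bigcup_iH_i(y_i)$, and add each $H_i(y_i')$ at an independent exponential time of rate $\log2$. Let $f(t)$ be the expected number of components at time $t$. By (i), $f(1)=\mathbb EF(Z)$.

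Let $g_i(t)$ be the number of components that would be lost by adding $H_i(y_i')$ at time $t$. It is nonincreasing in $t$, because the rank function of a graph is submodular. Put $R(t)=\log2\cdot\sum_i\mathbb Eg_i(t)$. Then $f'=-R$, and the left side of (4) equals $R(1)/\log2$.

For a component $S$ at time $t$, let $k_S$ count the $i$ for which $H_i(y_i')$ has an edge leaving $S$. Adding a graph with edges leaving $j$ components lowers the component count by at least $j/2$. Hence $\sum_Sk_S\le2\sum_ig_i(t)$.

Given the state at time $t$, the set $S$ is still a component at time 1 with probability $2^{-(1-t)k_S}$. Jensen's inequality gives
$$f(1)\ge\mathbb E\sum_S2^{-(1-t)k_S}\ge f(t)\exp\Big(-\frac{2(1-t)R(t)}{f(t)}\Big).$$
For $v(t)=\log(f(t)/f(1))$, this reads $v\le-2(1-t)v'$. So $v(t)/\sqrt{1-t}$ is nonincreasing on $[0,1)$, and $v(t)\le\sqrt{1-t}\,\log M$.

Take $1-t=(\log M)^{-2}$, so that $f(t)\le ef(1)$. Since $R$ is nonincreasing,
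$$(1-t)R(1)\le f(t)-f(1)\le(e-1)f(1).$$
As $(e-1)/\log2<3$, this proves (4). ∎

## Appendix C: Proof of Lemma 2

Fix $r$, and put $\bar r=\min\{r,1\}$ and $g=\bar rL^{-2d-11}$. We prove
$$n(r)\le2n(r+g).\tag{5}$$
The lemma follows by applying (5) at $r-h(r)$. If $r<M^{-2}$, then $G_{r+g}$ has at most one edge in expectation and (5) is immediate. Assume $r\ge M^{-2}$.

Let $\beta_{ab}$ be the minimum, over walks from $a$ to $b$ with at most three steps, of the longest step. Define
$$\zeta_{ab}=\max\{\|\mu_a-\mu_b\|-r,\ r-\beta_{ab}\},\qquad\zeta_a=\min_{b\ne a}\zeta_{ab}.$$
A large $\zeta_{ab}$ means that the pair is either clearly too long or clearly connected by a short walk. Put $\eta=\bar rL^{-d-3}$, and call $a$ *critical* if $\zeta_a\le\eta$.

**Lemma 3.** *For each $z\in\mathbb R^d$, the probability that $\mathcal T$ holds and $B(z,5Lr)$ contains more than $L$ critical arms is at most $e^{-L/C}$.*

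*Proof.* Tile space by cubes of diameter $r/8$. Color them with $\chi\le C$ colors so that distinct cubes of one color are more than $4r$ apart. Fix a color, with union $W$, and condition on which arms lie in $W$ and on their positions. The other arms are independent, each conditioned to avoid $W$.

Consider pairs of cubes $(Q,Q')$ at distance at most $2r$ such that $Q\subset W$ contains an arm and $Q'$ meets $B(z,5Lr)$. There are at most $CL^d$ of them. For one such pair, let $S$ be the set of arms in $Q$. Put $t=r-2\eta$, $\kappa'=\bar r/(2L)$, and
$$O=\{x\in Q':t<D_S(x)\le t+3\eta\},$$
$$I=\{x:\operatorname{dist}(x,Q')\le2\kappa',\ t-\kappa'<D_S(x)\le t\}.$$
On both sets $r/2<D_S<2r$, so both avoid $W$. The conditioning thus multiplies their probabilities by the same factor, and Lemma 8 still compares them.

Call the pair *heavy* if the expected number of arms in $I$ exceeds $L$, and *light* otherwise. Except with probability $CL^de^{-L}$, every heavy pair has an arm in $I$.

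For a light pair, Lemma 8 bounds the expected number of typical arms in $O$ by $6\eta L/\kappa'=12L^{-d-1}$. The number of typical arms in the union of these sets is therefore a sum of independent indicators with mean at most 1. It exceeds $L/\chi$ with probability at most $e^{e-1-L/\chi}$.

Now let $\mu_a\in B(z,5Lr)\cap Q'$, and suppose that $\zeta_{ab}\le\eta$ with $\mu_b\in Q\subset W$. Then $D_S(\mu_a)\le r+\eta$ and $\beta_{ab}\ge r-\eta>t$.

- If $D_S(\mu_a)\le t$, a walk $a,c,b$ with $c\in S$ has all steps at most $t$, which is impossible. So $\mu_a\in O$.
- If $I$ contains an arm $a'$, a walk $a,a',c,b$ with $c\in S$ has all steps at most $t$, which is also impossible. So, outside the exceptional event, the pair is light.

Summing over the colors proves the lemma. ∎

**Step 1: local events.** Put $\eta_1=\eta/(5L)$. Let $\mathcal Z$ consist of the points of $(r/\sqrt d)\mathbb Z^d$ within $\sqrt L+r$ of some center, so $|\mathcal Z|\le(ML)^C$. For $z\in\mathcal Z$, define
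$$\xi_a=\max\{\|\mu_a-z\|/r,\ \zeta_a/\eta_1\}.$$
For $j\in\{4,8,\dots,4(L+1)\}$, let $E_{z,j}$ be the event that

- no $\xi_a$ lies in $(j,j+4]$;
- the set $A=\{a:\xi_a\le j\}$ has at most $L$ arms, all typical;
- some two arms of $A$ are at a distance in $(r,r+g]$.

We have $j+4\le5L$. For $x\le5L$, whether $\xi_a\le x$ depends only on the arms within $3r$ of $a$. So $E_{z,j}$ and $A$ are determined by the arms in $B_z=B(z,6Lr)$.

On $E_{z,j}$, let $m_{z,j}$ be the number of MST edges inside $A$ with length in $(r,r+g]$. Elsewhere set $m_{z,j}=0$.

By Lemma 3, except with probability $1/(4M)$, the event $\mathcal T$ holds and every $z\in\mathcal Z$ has at most $L$ arms with $\xi_a\le5L$. In that case, take an MST edge $ab$ with length in $(r,r+g]$. The cycle property gives $\beta_{ab}=\|\mu_a-\mu_b\|$, so $\zeta_a,\zeta_b\le g\le\eta_1$. For $z$ within $r$ of $\mu_a$ we get $\xi_a,\xi_b\le3$. One of the $L+1$ intervals $(j,j+4]$ contains no value of $\xi$, so $ab$ is counted by some $m_{z,j}$. Therefore
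$$n(r)-n(r+g)\le\frac14+\sum_{z,j}\mathbb E\,m_{z,j}.\tag{6}$$

**Step 2: dilations.** Put $u_0=\eta_1/(20Lr)$. On $E_{z,j}$ and for $|u|\le u_0$, let $T_u$ replace $\mu_a$ by $z+e^u(\mu_a-z)$ for $a\in A$, and fix the other arms. Each arm moves by at most $\eta_1/2$, and the moved arms stay in $B_z$. Let $H_z$ consist of the edges of $G_r$ with an endpoint in $B_z$. We need three properties.

*(a) The image determines $A$.* Each $\xi_a$ changes by at most 1, so $A=\{a:\xi_a(T_u\mu)\le j+2\}$, whatever the value of $u$.

*(b) If $u'\le u$, the endpoints of each edge of $H_z(T_u\mu)$ are connected in $H_z(T_{u'}\mu)$.* An edge inside $A$ only gets shorter, and an edge disjoint from $A$ is unchanged. Suppose the edge is $ab$ with $a\in A$ and $b\notin A$. Then $\|\mu_a-\mu_b\|\le r+\eta_1$ and $\|\mu_b-z\|\le(j+2)r$. Since $\xi_b>j+4$, we have $\zeta_{ab}\ge\zeta_b>4\eta_1$, and so $\beta_{ab}<r-4\eta_1$. The corresponding walk lies in $B_z$, and its steps remain shorter than $r$ under $T_{u'}$.

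*(c) For $u\in[u_0/2,u_0]$, $\;N(r;T_u\mu)-N(r;T_{-u}\mu)\ge m_{z,j}$.* By (b), $N(r;T_u\mu)\ge N(r;\mu)$, and $G_r(T_{-u}\mu)$ retains all connections of $G_r(\mu)$. It also contains the edges counted by $m_{z,j}$, because $g\le ru_0/2$ gives $(r+g)e^{-u}\le r$. These edges form a forest on the components of $G_r(\mu)$, which proves (c).

**Step 3: applying Lemma 1.** Split $\mathcal Z$ into at most $CL^d$ classes so that the balls $B_z$ in a class are more than $r$ apart. Fix a class and a value of $j$. Condition on which arms lie in each ball of the class, and on the positions of all other arms.

The vectors $Z_z$ of positions inside the balls are independent. Each has a density $f_z$ proportional to the product of the corresponding $\varphi_a$, restricted to $B_z$. Moreover $G_r=H_0\cup\bigcup_zH_z(Z_z)$ for a fixed graph $H_0$.

Let $U$ be independent and uniform on $[u_0/2,u_0]$, and put $\gamma=ru_0/(4L^2g)$. Let $\pi_z$ be $\gamma$ times the law of $(T_UZ_z,T_{-U}Z_z)$ restricted to $E_{z,j}$. Property (b) gives condition (i) of Lemma 1.

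To check condition (ii), fix $u$. By (a), $T_u$ is injective on $E_{z,j}$. Its Jacobian is $e^{ud|A|}$, and it changes $\log f_z$ by at most $L(\eta_1\sqrt L+\eta_1^2)$. Since $u_0,\eta_1\le L^{-5}$, the image density at $y$ is at most $2f_z(y)$.

This density vanishes unless the set $A$ determined by $y$ has at most $L$ arms and contains a pair with $e^{-u}\|y_a-y_b\|\in(r,r+g]$. For a given $y$, that confines $u$ to a set of measure at most $L^2g/(2r)$. Each marginal of $\pi_z$ therefore has density at most
$$\gamma\cdot\frac2{u_0}\cdot\frac{L^2g}{2r}\cdot2f_z=\frac{f_z}2 .$$

Lemma 1 and (c) now give $\gamma\sum_z\mathbb E\,m_{z,j}\le3L^2n(r)$ for each class and each $j$. Since $\gamma=L^{d+4}/400$ and there are at most $CL^{d+1}$ choices of the class and $j$,
$$\sum_{z,j}\mathbb E\,m_{z,j}\le\frac CL\,n(r)\le\frac{n(r)}4 .$$
Together with (6) and $n(r)\ge1$, this proves (5). ∎

## Appendix D: Proof of Theorem 2

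Let $N_{-a}(r)$ be the number of components of $G_r-a$, and let $\deg_r(a)$ be the number of them within distance $r$ of $\mu_a$. Then
$$N(r)=N_{-a}(r)+1-\deg_r(a),\qquad0\le\deg_r(a)\le3^d,\tag{7}$$
where the upper bound follows by packing balls of radius $r/2$.

If $S$ is a component of $G_t-a$ and $D_S(\mu_a)\le t$, the shortest edge from $a$ to $S$ is the shortest edge leaving $S$. It therefore belongs to the MST. The MST has $N(r)-1$ edges longer than $r$. Hence, for any levels $t_1,\dots,t_M$,
$$\sum_a\#\{\text{components }S\text{ of }G_{t_a}-a:\ r<D_S(\mu_a)\le t_a\}\le2N(r).\tag{8}$$

**Lemma 4.** *For every $r>0$, $\operatorname{Var}N(r)\lesssim n(r)$.*

*Proof.* By the Efron–Stein inequality and (7), $\operatorname{Var}N(r)\le\sum_a\mathbb E\operatorname{Var}_a(\deg_r(a))$. Write $h=h(r)$. For a component $S$ of $G_r-a$, let
$$p_S=\mathbb P_a(D_S(\mu_a)\le r),\qquad q_S=\mathbb P_a(r-h<D_S(\mu_a)\le r).$$
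By (8) and Lemma 2, $\sum_a\mathbb E\sum_Sq_S\le4n(r)$.

*Case 1: $r\ge1/L$.* Comparing two independent copies of $\mu_a$ gives $\operatorname{Var}_a(\deg_r(a))\le3^d\sum_Sp_S(1-p_S)$. The open $h$-neighborhood of $\{D_S>r\}$ lies in $\{D_S>r-h\}$. By Lemma 9(b), $p_S(1-p_S)\le2q_S/h$. Since $h\gtrsim1$, the claim follows.

*Case 2: $r<1/L$.* We have
$$\operatorname{Var}_a(\deg_r(a))\le\mathbb P_a(\deg_r(a)=0)+9^d\,\mathbb P_a(\deg_r(a)\ge2).$$
The first terms count isolated arms and contribute at most $n(r)$. Atypical positions contribute at most 1 in total.

Let $V=\bigcup_S\{r-h<D_S\le r\}$, and let $x$ be a typical position within $r$ of two components $S,S'$. Along a segment in $B(x,r)$ from a point of $S$ to a point of $S'$, the function $D_S$ goes from 0 to more than $r$. It takes the value $r-h/2$, so $V\cap B(x,2r)$ contains an open ball of radius $h/2$.

On $B(x,2r)$ we have $\varphi_a\ge\varphi_a(x)/2$. Thus $\varphi_a(x)\le Ch^{-d}\int_{V\cap B(x,2r)}\varphi_a$. Integrating over $x$ gives
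$$\mathbb P_a(a\text{ typical},\ \deg_r(a)\ge2)\le C(r/h)^d\sum_Sq_S .$$
Since $r/h\lesssim1$, the claim follows. ∎

Let $\rho=\sum_a\varphi_a$. Jensen's inequality with weights $\varphi_a(x)/\rho(x)$ gives
$$\|\nabla\log\rho(x)\|^2\le\sum_a\frac{\varphi_a(x)}{\rho(x)}\|x-\nu_a\|^2\le2\log\frac M{\rho(x)} .$$
Consequently,
$$\max\{\rho,1\}\text{ changes by a factor of at most }e\text{ over any distance up to }L^{-1/2}.\tag{9}$$
The same holds for every partial sum of the $\varphi_a$.

**Lemma 5.** *Let $r\le1/L$ and $\theta=1/(2ev_dr^d)$. Then either $M\le2n(r)$ or $r^{-d}\lesssim n(r)$. If $d\ge2$, then also $\int\min\{\rho,\theta\}\lesssim n(r)^2$.*

*Proof.* Note that $\theta>e^2$. If $\rho(x)\le\theta$, then by (9) the expected number of arms in $B(x,r)$ is at most $1/2$. An arm at $x$ is then isolated with probability at least $1/2$, so
$$\int_{\{\rho\le\theta\}}\rho\le2n(r).\tag{10}$$
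If $\rho\le\theta$ everywhere, this says $M\le2n(r)$. Otherwise $\rho$ takes the value $\theta/e$. By (9), it lies in $[\theta/e^2,\theta]$ on a ball of radius $L^{-1/2}$, and (10) gives $\theta\lesssim n(r)$.

Let $Y=\{\rho>\theta\}$. By (9), every axis-parallel line meeting $Y$ contains a segment of length $L^{-1/2}$ on which $\theta/e\le\rho\le\theta$. By (10), each projection of $Y$ to a coordinate hyperplane has volume at most $2e\sqrt L\,n(r)/\theta$. For $d\ge2$, the Loomis–Whitney inequality gives $\theta\operatorname{vol}(Y)\le(2e\sqrt L\,n(r))^2$. Adding (10) completes the proof. ∎

**Lemma 6.** *There is a deterministic $r_0\gtrsim K^{-1/d}$ with $n(r_0)\lesssim K$ and $\mathbb P(\ell_K\le r_0)\le4/L$.*

*Proof.* Write Lemma 4 as $\operatorname{Var}N(r)\le L^{C_0}n(r)$, and put $n_0=KL^{C_0+1}$. The event $\ell_K\le r_0$ is the event $N(r_0)\le K$.

If $M>2n_0$, use the continuity of $n$ to choose $r_0$ with $n(r_0)=n_0$. Chebyshev's inequality gives the probability bound. Either $r_0>1/L$, or Lemma 5 gives $r_0^{-d}\lesssim K$.

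If $M\le2n_0$, take $r_0=(LM)^{-1/d}$. The graph $G_{r_0}$ has at most $M/(2L)$ edges in expectation, whereas $N(r_0)\le K$ requires at least $M/2$ edges. Markov's inequality finishes the proof. ∎

For $0<\epsilon<\ell_K$, let $\mathcal A(\epsilon)$ be the set of arms that are within distance $\ell_K+\epsilon$ of an arm in a different component of $G_{\ell_K-\epsilon}$. It contains both endpoints of the MST edge $e_K$ of length $\ell_K$. Put
$$\epsilon_0=\frac{h(r_0)}{L\,n(r_0)}\gtrsim K^{-1-1/d}.$$

**Lemma 7.** *For every $\epsilon>0$,*
$$\mathbb E\Big[(|\mathcal A(\epsilon)|-2)\,\mathbf 1\{\mathcal T,\ \ell_K>r_0,\ 4\epsilon\le h(\ell_K)\}\Big]\le\frac{C\epsilon}{L\epsilon_0}.$$

*Proof.* Suppose $a\in\mathcal A(\epsilon)$ is not an endpoint of $e_K$. By the cycle property, $e_K$ belongs to the MST of the other arms. By (7), $\ell_K$ is then one of the numbers
$$t_i=\ell_{K-1+i}(\mu_{-a}),\qquad0\le i\le3^d,$$
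which do not depend on $\mu_a$. For that $i$, some component $S$ of $G_{t_i-\epsilon}-a$ has $t_i-\epsilon<D_S(\mu_a)\le t_i+\epsilon$.

Fix $i$ and $\mu_{-a}$ such that $t=t_i$ satisfies $t>r_0$ and $4\epsilon\le h(t)$. Apply Lemma 8 at level $t-\epsilon$, with widths $2\epsilon$ and $h(t)/2$. Since $h(t)$ and $t-h(t)$ are nondecreasing,
$$\mathbb P_a\big(a\text{ typical},\ t-\epsilon<D_S(\mu_a)\le t+\epsilon\big)\le\frac{8\epsilon}{h(r_0)}\,\mathbb P_a\big(r_0-h(r_0)<D_S(\mu_a)\le t-\epsilon\big).$$
Sum over $S$, $a$ and $i$, and take expectations. By (8) and Lemma 2, the total is at most $C\epsilon\,n(r_0)/h(r_0)$. ∎

*Proof of Theorem 2.* By Lemma 6, we may assume $\mathcal T$ and $\ell_K>r_0$. Then $4\epsilon_0\le h(\ell_K)$. If $\Delta\le\epsilon_0$, the endpoints of the MST edge of length $\ell_{K-1}$ also lie in $\mathcal A(\epsilon_0)$, so $|\mathcal A(\epsilon_0)|\ge3$. By Lemma 7, this has probability at most $C/L$. ∎

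## Appendix E: Proof of Theorem 3

Fix an instance with $\Delta>0$. Call a run *accurate* if $\|\hat\mu_a(\epsilon)-\mu_a\|\le\epsilon$ for all $a$ and $\epsilon$. By (2) and a union bound over coordinates, arms and precisions, this has probability at least $1-\delta'$. We analyze an accurate run without its sample limit.

**Step 1: thinning.** We claim that for $t\ge2\omega$, the components of $G_t$ are those of the induced graph $G_t[\mathcal R]$, extended through the parents.

Every point of a marked cube is within $\omega$ of the mean of the arm that marked it. For a parked arm $a$, let $B_a$ be the ball that passed the test in Line 5, so $B_a\supset B(\mu_a,\omega)$. Let $\mathcal R_a$ be the set of representatives whose means are within $\omega$ of $B_a$. It contains the parent of $a$. The $\omega$-balls around these means cover the connected set $B_a$, and each meets it. Hence $\mathcal R_a$ is connected in $G_{2\omega}[\mathcal R]$. For $a\in\mathcal R$, put $\mathcal R_a=\{a\}$.

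For any arm $a$ and any point $x$,
$$D_{\mathcal R_a}(x)\le\max\{\|x-\mu_a\|,\omega\}.$$
For parked $a$, this follows by considering the point of $B(\mu_a,\omega)$ nearest to $x$. Taking $x=\mu_a$ shows that $a$ is connected to $\mathcal R_a$ in $G_t$. Applying the inequality twice shows that every edge $ab$ of $G_t$ yields members of $\mathcal R_a$ and $\mathcal R_b$ at distance at most $t$. This proves the claim.

Let $\ell^{\mathcal R}_k$ be the lengths for the true means of $\mathcal R$. By the claim, $\max\{\ell_k,2\omega\}=\max\{\ell_k^{\mathcal R},2\omega\}$. Line 7 estimates $\ell^{\mathcal R}_{K-1}$ within $s/2\le\omega/4$. Its test passes whenever $\ell_{K-1}>6\omega$, so every grid size used satisfies
$$s\ge\min\{1,\ \ell_{K-1}/(24\sqrt d)\}.\tag{11}$$
When it passes, $\ell^{\mathcal R}_{K-1}=\ell_{K-1}>4.5\,\omega$. The representatives then have positive margin, and their clustering extends to $\mathcal C(\mu)$.

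**Step 2: contraction.** We maintain two invariants:

- Every pair in $\mathcal S$ is shorter than $\ell^{\mathcal R}_K$.
- Every deleted pair is longer than $\ell^{\mathcal R}_{K-1}$ or has its endpoints connected by $\mathcal S$.

Consider the weights of Line 10 with true distances in place of estimates. By the invariants, they give the same components as $G_t[\mathcal R]$ for all $t$ from the longest length in $\mathcal S$ (or 0) up to $\ell^{\mathcal R}_{K-1}$. So they have the same $\ell_{K-1}$, $\ell_K$ and clustering as $\mathcal R$. The estimated weights, and hence $\hat\ell_{K-1}$ and $\hat\ell_K$, are within $2\epsilon$ of these. Lines 12 and 13 therefore preserve the invariants, and Line 10 does not abort.

If Line 11 returns, the estimated graph has the same $K$ components at levels $\hat\ell_K$ and $\hat\ell_K+4\epsilon$. The graph with true weights at level $\hat\ell_K+2\epsilon$ lies between these two graphs. The answer is thus correct.

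If round $\epsilon$ does not return, then $\ell_{K-1}-\ell_K^{\mathcal R}\le8\epsilon$. As $\epsilon\le\omega/8$, we get $\ell_K^{\mathcal R}-12\epsilon>2\omega$, and so $\ell_K^{\mathcal R}=\ell_K$. Each pair left in $\mathcal U$ has length at most $\hat\ell_{K-1}+6\epsilon\le\ell_K+12\epsilon$. Each pair from $\mathcal R$ of length at most $\ell_K-12\epsilon$ has its endpoints connected by $\mathcal S$ after Line 12. By Step 1, the pairs left in $\mathcal U$ join different components of $G_{\ell_K-12\epsilon}$. Thus, if round $\epsilon$ does not return,
$$\Delta\le8\epsilon,\qquad\ell_K>s,\qquad\text{and round }\epsilon/2\text{ samples only arms of }\mathcal A(12\epsilon).\tag{12}$$

**Step 3: the runs.** A wrong answer requires an inaccurate run, which has probability at most $\sum_k\delta/(8k^2)<\delta$. By (11) and (12), an accurate run returns at a precision bounded below in terms of $\mu$. For fixed $\mu$ and $\delta$, it needs $O(\log k)$ samples, which is eventually below $2^k$. The runs are independent, so TCBOC stops almost surely. ∎

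## Appendix F: Proof of Theorem 4

Define the *work* of a run as $\sum_a\epsilon_a^{-2}$, where $\epsilon_a$ is the finest precision requested for arm $a$. We find an event for $\mu$, of probability $1-C/L$ and not depending on $\delta$, on which every accurate run has work $\lesssim\Gamma$ in units of $\sigma$. In these units the first precision is $1/\sigma\ge1$.

By Appendix D, we may assume $\mathcal T$, $\ell_K>r_0$ and $\Delta>\epsilon_0$.

**Step 1: thinning.** By (11), every grid size is at least $s_0=\min\{r_0,1\}/(24\sqrt d)\gtrsim K^{-1/d}$. The work $W_1$ of thinning is thus at most $16M/s_0^2$. This is $\lesssim\Gamma$ if $d=1$ or $r_0>1/L$.

Suppose that $d\ge2$ and $r_0\le1/L$. Call $a$ *sheltered* if every point of $B(\mu_a,1/L)$ is within $s_0/5$ of some $\mu_b$ with $b<a$.

A cube whose center is within $s_0/5$ of $\mu_b$ is marked once $b$ has been processed. Indeed, if $b$ joins $\mathcal R$, its estimate lies in that cube. If $b$ is parked, the cube meets $B_b$ and was already marked.

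The cubes tested for $a$ at precision $\epsilon\ge s/4$ have centers within $12\sqrt d\,\epsilon$ of $\mu_a$. A sheltered arm is therefore parked as soon as $\epsilon\le1/(12\sqrt dL)$, and it contributes at most $CL^2$ to $W_1$.

Take $\theta$ from Lemma 5 with $r=r_0$, and put $\rho_a=\sum_{b<a}\varphi_b$. Condition on a value of $\mu_a$ with $\rho_a(\mu_a)\ge L^2\theta$. By (9), $\rho_a\ge L^2\theta/e$ on $B(\mu_a,2/L)$. Cover $B(\mu_a,1/L)$ by at most $(C/s_0)^d\lesssim K$ balls of radius $s_0/10$. Each contains no earlier arm with probability at most $e^{-L^2/C}$. With probability at least $1-1/L$, all such arms $a$ are sheltered.

Since $\varphi_a\le1$, Lemmas 5 and 6 bound the expected number of remaining arms by
$$\int\sum_a\varphi_a\,\mathbf 1\{\rho_a<L^2\theta\}\le\int\min\{\rho,L^2\theta+1\}\lesssim K^2 .$$
By Markov's inequality, with probability $1-C/L$,
$$W_1\lesssim M+K^2s_0^{-2}\lesssim\Gamma.$$

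**Step 2: contraction.** The first round requests no new precision. Every later round follows a round $\epsilon$ that satisfies (12), and so $\epsilon>\epsilon_0/8$.

If $48\epsilon>h(\ell_K)$, then $\epsilon\gtrsim\min\{s,1\}$ because $\ell_K>s$. Together, such rounds add work $\lesssim|\mathcal R|(s^{-2}+1)\le W_1+M$.

The other rounds add at most $4\sum_\epsilon|\mathcal A(12\epsilon)|\,\epsilon^{-2}$, summed over the precisions with $\epsilon_0/8<\epsilon\le h(\ell_K)/48$. By Lemma 7, on $\mathcal T\cap\{\ell_K>r_0\}$, the sum $\sum_\epsilon(|\mathcal A(12\epsilon)|-2)\epsilon^{-2}$ has expectation at most $C/(L\epsilon_0^2)$. With probability $1-C/L$, these rounds therefore add at most $C\epsilon_0^{-2}\lesssim K^{2+2/d}\le\Gamma$.

**Step 3: expected number of samples.** In the original units, every accurate run has work at most $\bar W=L^C\Gamma/\sigma^2$. By (2), an accurate run $k$ needs at most $C\bar W\log(Mk\log\bar W/\delta)$ samples. This is at most $2^k$ for all $k\ge k_0$, for some $k_0$ with
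$$2^{k_0}\le C\bar W\log(M\log\bar W/\delta).$$
Each run is accurate with probability at least $7/8$, independently. Hence
$$\mathbb E_\mu[\tau_\delta]\le2^{k_0+1}+\sum_{k>k_0}2^k8^{-(k-k_0)}\le3\cdot2^{k_0}\lesssim\frac{\Gamma}{\sigma^2}\log\frac{\log(3/\sigma)}\delta .$$
∎

## Appendix G: Auxiliary Results

**Lemma 8.** *Let $D(x)$ be the distance from $x$ to a fixed nonempty finite set $P$. Let $Q$ be a Borel set, and let $0<\kappa\le\kappa'\le\min\{t,1\}/L$. Then*
$$\mathbb P\big(a\text{ typical},\ \mu_a\in Q,\ t<D(\mu_a)\le t+\kappa\big)\le\frac{2\kappa}{\kappa'}\,\mathbb P\big(\operatorname{dist}(\mu_a,Q)\le2\kappa',\ t-\kappa'<D(\mu_a)\le t\big).$$

*Proof.* Use polar coordinates $x=p+su$ in the Voronoi cell of each $p\in P$. Let $s\in(t,t+\kappa]$ and $s'\in(t-\kappa',t]$. The point $x'=p+s'u$ lies in the same cell, so $D(x')=s'$. Also $\|x-x'\|\le2\kappa'$. If $\|x-\nu_a\|\le\sqrt L$, then
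$$\frac{s^{d-1}\varphi_a(x)}{(s')^{d-1}\varphi_a(x')}\le\Big(\frac{L+1}{L-1}\Big)^{d-1}e^{2/\sqrt L+2/L^2}\le2 .$$
Average over $s'$, integrate over $s$ and $u$, and sum over $p$. ∎

**Lemma 9.** *The following known inequalities hold.*

- *(a) (Efron–Stein [20]) For a bounded function $F$ of independent variables, $\operatorname{Var}F\le\sum_a\mathbb E\operatorname{Var}_aF$, where $\operatorname{Var}_a$ is the variance in the $a$-th variable with the others fixed.*
- *(b) (Gaussian isoperimetry [20]) If a Borel set has standard Gaussian measure $p$, its open $h$-neighborhood has measure at least $\Phi(\Phi^{-1}(p)+h)$, where $\Phi$ is the standard normal distribution function. Since $\Phi'\ge\Phi(1-\Phi)$, the log-odds increase by at least $h$. For $h\le1$, the measure is therefore at least $p+hp(1-p)/2$.*
- *(c) (Loomis–Whitney [21]) For an open set $Y\subset\mathbb R^d$ with $d\ge2$, $\operatorname{vol}(Y)^{d-1}$ is at most the product of the volumes of the projections of $Y$ to the $d$ coordinate hyperplanes.*
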